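\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\def\rset{\mathbb R}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\cB{\mathsf B}
\def\tv{\mathrm{tv}}
\def\Id{\mathrm{Id}}
\def\supp{\operatorname{supp}}
\newcommand{\pscal}[2]{\langle#1,#2\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\step}[1]{\medskip\noindent\texttt{#1}\;\;}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Doubly sub-sampled MCMC for sparse Bayesian inference]{A doubly sub-sampled MCMC sampler for sparse Bayesian inference, with nearly optimal cost per draw}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{62F15, 62J05, 65C05}
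\keywords{Spike and slab priors, Data sub-sampling, Screening, MCMC mixing, Query complexity}

\begin{abstract}
We show that after a few screening passes through the data, independent draws from a spike and slab posterior can be produced at a cost that depends, up to logarithmic factors, only on the sparsity $s$. The sampler sub-samples both the $n$ observations and the $p$ regressors. In linear regression with a Gaussian design and $n\ge s\cdot\mathrm{polylog}$, a draw within total variation distance $\epsilon$ of the full posterior costs $s^2\,\mathrm{polylog}(np/\epsilon)$ operations. No lower bound on the non-zero coefficients is assumed. We also show that the exponent $2$ cannot be improved: an accurate sampler that is prepared by $o(s)$ screening passes must make at least of order $s^2/\log s$ queries to the design per draw.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

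Spike and slab priors (\cite{MB88,GM97}) are the reference tool of Bayesian variable selection, and the main obstacle to their use is computational. With $n$ observations and $p$ regressors, one sweep of a Gibbs sampler reads all $np$ entries of the design, although a typical draw involves only $s\ll p$ regressors. Atchad\'e and Wang \cite{AW21} proposed to update a random block of $J$ inclusion variables from a single gradient, in the spirit of sure independence screening (\cite{FL08}), and to estimate that gradient on a mini-batch. Their iterations are very cheap. For linear regression they prove that the inclusion probabilities of the relevant variables are reproduced after of order $p/J$ iterations, under a $\beta$-min condition and for $n\gtrsim s^3\log p$. However, that many iterations visit a constant fraction of all the regressors. Moreover the theorem does not control the joint distribution, and it does not cover the mini-batch algorithm. The question behind their proposal is thus left open: how much of the data must be read to produce one more draw from the posterior?

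We study this question for a design $X\in\rset^{n\times p}$ with rows $x_i$ and columns $X_j$, and a log-likelihood
\[\ell(\theta)=\sum_{i=1}^n\ell_i\big(\pscal{x_i}{\theta}/\sqrt n\big),\qquad\theta\in\rset^p .\]
The factor $\sqrt n$ means that coefficients are measured in standard errors. The prior $\pi$ and the posterior $\Pi$ (assumed proper) are
\begin{equation}\label{post}
\pi\eqdef\pi_1^{\otimes p},\qquad \pi_1\eqdef\frac{\delta_0+q\,\mathbf N(0,\tau^2)}{1+q},\qquad \Pi(d\theta)\propto e^{\ell(\theta)}\pi(d\theta),
\end{equation}
with $q,\tau>0$. In linear regression with noise variance $\sigma^2$, the posterior of the selected coefficients in \cite{AW21} is, after rescaling, the case $q=p^{-\mathsf u}$, $\tau^2=n/(\sigma^2\rho_1)$.

\subsection{Main contributions}
We construct a Markov chain whose state consists of a sparse vector and a mini-batch. Regressors and observations enter and leave the state by the same rule, and only the entries of $X$ at their intersections are read. Theorem \ref{thm:gen} bounds the total variation error of this sampler for general smooth $\ell_i$, under deterministic assumptions. For linear regression with a Gaussian design we then answer the question up to logarithmic factors. Let $L$ stand for a logarithm of $n$, $p$, $1/\epsilon$ and the prior parameters.
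\begin{enumerate}
\item If $n\ge CsL^8$, then after $O(\log(2+\tau^2))$ evaluations of $\nabla\ell$, each independent draw within distance $\epsilon$ of $\Pi$ costs $O(s^2L^{10})$ operations in expectation (Theorem \ref{thm:lin}). The non-zero coefficients can be arbitrarily small, so the posterior need not concentrate on one model.
\item An accurate sampler that is prepared by at most $cs$ products $X'v$ needs at least $cs^2/\log s$ queries to $X$ per draw. This holds even if one query returns the inner product of a whole column with an arbitrary vector (Theorem \ref{thm:low}).
\end{enumerate}

\subsection{Related work}
Rapid mixing for Bayesian variable selection was proved in \cite{YWJ16} under conditions that make one model dominate. The first samplers valid at every signal strength with $n\ll p$ are due to Kumar, Sarkar, Tian and Zhu \cite{KSTZ25}. Up to logarithms, they need $n\gtrsim s^3$ for polynomial time, and $n\gtrsim s^5$ for time of order $np$ (the running time was improved in \cite{CLTZ26}). The same authors later reached $n\gtrsim s^{3/2}$ in polynomial time, and asked whether a sample size linear in $s$ is enough (\cite{KSTZ26}). These are the closest results to ours. Their samplers use all the observations. Theorem \ref{thm:lin} needs a sample size linear in $s$ up to logarithms, and its cost per draw has no polynomial dependence on $n$ or $p$. We borrow from \cite{KSTZ25} the use of a product approximation centered at a sparse estimate.

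Our auxiliary variables are those of Firefly Monte Carlo (\cite{MA14}; see also \cite{ZD19}), combined with first order control variates (\cite{BFR19,CVBDD19,PNS24}) and Poisson thinning (\cite{LS79}). High-accuracy guarantees with stochastic gradients are given in \cite{CCDR26} for smooth densities that are log-concave or satisfy a functional inequality. They do not apply to (\ref{post}). Mini-batch samplers for variable selection appear in \cite{SSYL20,CFS20}, and data-driven random selection of regressors in \cite{GLS21,MD19}. Limits of sub-sampling MCMC as $n$ grows are studied in \cite{JPS20}, whereas our lower bound concerns the dependence on $s$.

The mixing proof adapts the gradient method of Bakry and \'Emery \cite{BE85}. For discrete versions of that method see \cite{BCDP06,GJMPPS26,W26,CCZ26}, and for mixing under operator norm conditions on the interactions see \cite{EKZ22,AJKPV24}. The version proved here needs no reversibility, and uses the curvature bound only at typical states. The statistical analysis relies on the leave-one-out technique (see e.g. \cite{MWCC20}).

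\subsection{Outline}
Section \ref{sec:algo} describes the sampler, Section \ref{sec:theory} its accuracy, and Section \ref{sec:low} the lower bound. Section \ref{sec:concl} lists some limitations. All proofs are in the appendix.

\subsection{Notations}
We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $\|u\|_0$ for the size of the support of $u$. The sub-matrix of $X$ with rows in $I$ and columns in $S$ is $X_{I,S}$. We set $\|\mu-\mu'\|_\tv\eqdef\sup_{0\le F\le1}|\mu F-\mu'F|$, where $\mu F\eqdef\int Fd\mu$. Throughout $n,p\ge2$, and $\chi$ is a fixed smooth odd function with $\chi(t)=t$ on $[-1,1]$, $|\chi|\le2$, and $\chi'=0$ outside $[-3,3]$. Each of the following counts as one operation: reading an entry of $X$; an arithmetic operation on reals; evaluating $\ell_i$, $\ell_i'$, $\chi$, an elementary function or the normal distribution function; drawing a uniform or a truncated normal variable.

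\section{The doubly sub-sampled sampler}\label{sec:algo}
The sampler takes as input a center $\hat\theta\in\rset^p$ and two integers $k\ge R^2$. One should think of $R$ as a logarithmic factor, and of $k$ as slightly larger than the sparsity. We set
\begin{equation}\label{par}
\rho^2\eqdef kR^9,\qquad B\eqdef kR^{14},\qquad b\eqdef B/n,
\end{equation}
and assume $n\ge2B$. One pass through the data gives $\eta_i\eqdef\pscal{x_i}{\hat\theta}/\sqrt n$ and $g\eqdef\nabla\ell(\hat\theta)$. With $\theta=\hat\theta+u$ and $t_i\eqdef\pscal{x_i}{u}$, we have
\[\ell(\theta)=\ell(\hat\theta)+\pscal gu+\sum_{i=1}^n r_i(t_i),\qquad r_i(t)\eqdef\ell_i\Big(\eta_i+\frac t{\sqrt n}\Big)-\ell_i(\eta_i)-\ell_i'(\eta_i)\frac t{\sqrt n}.\]

\subsection{Sub-sampling the regressors}
To regressor $j$ we attach the probability measure
\[\nu_j(dv)\propto \mathbf 1_{\{|v|\le R\}}\,e^{g_jv-v^2/2}\,\pi_1(\hat\theta_j+dv),\]
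and the weight $w_j\eqdef\nu_j(\{v\ne0\})$. This measure is a mixture of at most one atom and a truncated normal. The weight is a screening score. No regressor is discarded, but regressor $j$ will be examined at a rate of order $w_j$.

\subsection{Sub-sampling the observations}
To observation $i$ we attach a variable $z_i\in\{0,1\}$, the measure $\nu_i\eqdef\mathbf{Ber}(b)$, the weight $w_i\eqdef b$, and the function
\[f_i(t)\eqdef\log\Big(1+\frac{\exp\{r_i(\rho\chi(t/\rho))\}-1}{b}\Big).\]
It is well defined under the assumptions of Section \ref{sec:theory}, and it satisfies
\begin{equation}\label{fly}
1-b+be^{f_i(t)}=e^{r_i(t)},\qquad|t|\le\rho .
\end{equation}
The mini-batch is $I\eqdef\{i:z_i=1\}$. We call the $m\eqdef n+p$ regressors and observations \emph{sites}, and treat their index sets as disjoint. The state is $z=(u,I)$, with $z_j=u_j$ at a regressor. Let $\nu\eqdef\bigotimes_a\nu_a$ and
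\[H(z)\eqdef\frac{\|u\|^2}2+\sum_{i\in I}f_i(t_i).\]
By (\ref{fly}), on the set $\{\|u\|_\infty\le R,\ \|Xu\|_\infty\le\rho\}$ the $u$-marginal of $e^{H}d\nu$ is exactly proportional to the posterior.

\subsection{The algorithm and its cost}
Let $z^{a,v}$ be the state $z$ with the value at site $a$ replaced by $v$, and let $h_a(v|z)\eqdef H(z^{a,v})-H(z^{a,0})$. Thus $h_a(0|z)=0$, $h_i(1|z)=f_i(t_i)$, and
\begin{equation}\label{hj}
h_j(v|z)=\frac{v^2}2+\sum_{i\in I}\big[f_i(t_i+x_{ij}(v-u_j))-f_i(t_i-x_{ij}u_j)\big].
\end{equation}
We run a Gibbs sampler in which these log-ratios are clipped by $\chi$.

\begin{algorithm}[Doubly sub-sampled sampler]\label{algo}\hrulefill\\
Start from $u=0$ and $I=\emptyset$. Give each site an independent Poisson clock of rate one.
\begin{description}
\item[(STEP 1)] When the clock of site $a$ rings, draw $v\sim\nu_a$ and accept it with probability $\exp\{\chi(h_a(v|z))-2\}$. Repeat until a value $v$ is accepted.
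\item[(STEP 2)] Replace $z$ by $z^{a,v}$, and wait for the next ring.
\item[(STEP 3)] At time $2R^2$, return $\hat\theta+u$ as a sparse vector.
\end{description}
\hrulefill
\end{algorithm}

Because of the clipping, almost all rings leave a zero unchanged, and they can be skipped without looking at the data.

\begin{proposition}\label{prop:cost}
Suppose that $\sum_{j=1}^pw_j\le k$ and $R^2\ge\log(np)$. After a preparation that takes $O(np)$ operations and stores $O(n+p)$ numbers, each run of Algorithm \ref{algo} can be simulated exactly in $O(R^2kB)=O(k^2R^{16})$ expected operations.
\end{proposition}
\begin{proof}See Appendix \ref{app:cost}.\end{proof}

Here is an informal reason why such a small batch can work. A fresh batch of size $B$ estimates $\sum_ir_i(t_i)$ with an error of about $k/\sqrt B$, so an accurate estimate would require $B\approx k^2$. Algorithm \ref{algo} never estimates this sum. The batch is part of the state, and (\ref{fly}) removes its effect on average. For the chain to mix, the batch only has to reproduce the Hessian of $\ell$ in operator norm on sparse vectors, and $B\approx k$ is enough for that.

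\section{Approximate correctness}\label{sec:theory}
We first regard the data and the center as fixed. Let $\tilde\Pi$ be the distribution of the output of Algorithm \ref{algo}, and let $\gamma_i\eqdef-\ell_i''(\eta_i)$.

\begin{assumption}\label{H1}
There is $M\ge1$ such that for all $i$, the function $\ell_i$ is of class $C^4$, its derivatives of orders $2,3,4$ are bounded by $M$ in absolute value, and $\gamma_i\ge1/M$.
\end{assumption}

\begin{assumption}\label{H2}
\begin{enumerate}
\item $\|X_{I,S}\|^2\le R^2\max(|I|,|S|)$ for all sets $I$ and $S$.
\item $\big|n^{-1}\sum_{i=1}^n\gamma_i\pscal{x_i}{v}^2-1\big|\le R^{-3}$ for all unit vectors $v$ with $\|v\|_0\le2k$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{H3}
$\sum_{j=1}^pw_j\le k/200$.
\end{assumption}

As in the general comparison theorem of \cite{AW21}, the error involves the posterior mass outside a set, here
\[\cB\eqdef\Big\{\hat\theta+u:\ \|u\|_\infty\le R,\ \ \|Xu\|_\infty\le\frac\rho2,\ \ \|\nabla\ell(\hat\theta+u)-g+u\|_\infty\le\frac1{2R}\Big\}.\]
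In contrast with that theorem, no unknown spectral gap appears.

\begin{theorem}\label{thm:gen}
There are constants $C,c>0$ that depend only on $M$ such that under H\ref{H1}--H\ref{H3}, if $k\ge R^2\ge C\log(np)$ and $n\ge2B$, then
\[\|\tilde\Pi-\Pi\|_\tv\le e^{-cR^2}+4pR^2\,\Pi(\cB^c).\]
\end{theorem}
\begin{proof}See Appendix \ref{app:gen}.\end{proof}

\subsection{Approximate correctness for linear regression models}\label{sec:lin}
Let $A\eqdef X/\sqrt n$ and $\ell(\theta)=-\|y-A\theta\|^2/2$. Then H\ref{H1} holds with $M=\gamma_i=1$.

\begin{assumption}\label{H4}
The entries of $X$ are independent $\mathbf N(0,1)$, and $y=A\theta_\star+\xi$, where $\xi\sim\mathbf N(0,\sigma_0^2\Id)$ is independent of $X$ and $0\le\sigma_0\le1$. The vector $\theta_\star$ is non-random. For some integer $1\le s\le p$, we have $\|\theta_\star\|_0\le s$ and $q\le s/p$.
\end{assumption}

The well-specified case is $\sigma_0=1$. Given $\epsilon\in(0,1)$, let $L$ be any number such that
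\begin{equation}\label{L}
L\ge\max\Big\{\log\frac{np(1+\tau^2)}{q\epsilon},\ \frac{\|\theta_\star\|_\infty^2}{1+\tau^2}\Big\}.
\end{equation}
We take $R^2=\lceil C_0^2L\rceil$ and $k=sR^2$, for a constant $C_0$. The center is computed by iterated screening. Let $\mathsf S_\lambda$ be component-wise soft thresholding at level $\lambda$. Starting from $\theta^0=0$, set
\begin{equation}\label{ista}
\theta^{t+1}=\mathsf S_{\lambda_t}\big(\theta^t+A'(y-A\theta^t)\big),\qquad\lambda_t\eqdef\frac R{10}+2^{-t}\sqrt{L(1+\tau^2)},
\end{equation}
and let $\hat\theta\eqdef\theta^{t_0}$, where $t_0\eqdef\lceil\log_2\sqrt{1+\tau^2}\rceil$.

\begin{theorem}\label{thm:lin}
There are absolute constants $C_0,C_1$ such that the following holds. Assume H\ref{H4} and $n\ge C_1sL^8$. Then with probability at least $1-\epsilon$ over the data,
\[\|\tilde\Pi-\Pi\|_\tv\le\epsilon,\]
and each run of Algorithm \ref{algo} takes at most $C_1s^2L^{10}$ operations in expectation. The preparation, including (\ref{ista}), is done once, takes $O(np\log(2+\tau^2))$ operations, and stores $O(n+p)$ numbers.
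\end{theorem}
\begin{proof}See Appendix \ref{app:lin}.\end{proof}

Given the data, separate runs are independent. Replacing $\epsilon$ by $\epsilon/N$, we obtain $N$ draws whose joint distribution is within $\epsilon$ of $\Pi^{\otimes N}$, at a total cost of $np+Ns^2$ up to logarithms. The matrix $X'X$ is never formed.

\begin{remark}
The second term of (\ref{L}) only prevents the signal from lying far in the tail of the slab. With the prior of \cite{AW21}, fixed $\sigma$, $\rho_1$ and $\mathsf u\ge1$, and regression coefficients that are bounded on their original scale, we can take $L=O(\log(np/\epsilon))$. If instead $\theta_\star$ is drawn from the prior, as in \cite{KSTZ25,KSTZ26}, then with probability at least $1-\epsilon$ the theorem applies with $L$ a multiple of the first term of (\ref{L}) and $s=O(qp+L)$. Unlike the conditions in those two papers, our sample size condition then depends on the signal-to-noise ratio, through $\log(1+\tau^2)$.
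\end{remark}

\section{A matching lower bound}\label{sec:low}
A \emph{query} chooses $j\le p$ and $v\in\rset^n$ and returns $\pscal{X_j}{v}$. Reading an entry of $X$ is one query, and a screening pass $X'v$ is $p$ queries. We consider randomized samplers that know $y$, access $X$ only through adaptively chosen queries, and are otherwise unrestricted in time and memory. A preparation phase makes $N_0$ queries. A sampling phase receives the complete record of the preparation, makes $N_1$ further queries, and returns a vector $\theta$. Let $\tilde\Pi$ be the conditional distribution of $\theta$ given the data and the record of the preparation. This is the distribution from which repeated runs of the sampling phase draw.

\begin{theorem}\label{thm:low}
There are absolute constants $C,c>0$ such that the following holds. Assume H\ref{H4} with $\theta_\star=0$, $\sigma_0=0$, $\tau=1$ and $q=s/p$, where $C\le s\le n$ and $p\ge Cs$. If
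\[\PE\|\tilde\Pi-\Pi\|_\tv\le c\min\Big(1,\frac s{\sqrt n}\Big)\qquad\mbox{and}\qquad\PE N_0\le csp,\]
then $\PE N_1\ge cs^2/\log s$.
\end{theorem}
\begin{proof}See Appendix \ref{app:low}.\end{proof}

Theorem \ref{thm:lin} covers this instance when $n\ge C_1sL^8$. Our sampler then has $N_0\le2p$, and reaches accuracy $1/n$ with $s^2\,\mathrm{polylog}(np)$ queries per draw. The two bounds therefore agree up to logarithmic factors throughout that range of $n$. For $n\le s^2$ the lower bound already applies at constant accuracy.

\section{Some concluding remarks}\label{sec:concl}
In the model of Section \ref{sec:lin}, the cost of one more posterior draw after screening is $s^2$, up to logarithms. Our constants and logarithmic exponents were chosen to keep the proofs short. They are not tuning advice, and we report no experiments. Theorem \ref{thm:gen} is not specific to linear regression, but we have verified its assumptions only there. In logistic regression, or with correlated regressors, the information matrix is in general not close to a multiple of the identity, and H\ref{H2}-(2) would have to be relaxed. Finally, Theorem \ref{thm:low} concerns preparations of screening type. It says nothing about those that compute arbitrary non-linear summaries of $X$.

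\appendix

\section{Proof of Proposition \ref{prop:cost}}\label{app:cost}
Call a ring \emph{idle} if (STEP 1) accepts the value $0$ before any non-zero value is proposed. Since $h_a(0|z)=0$, a ring at $a$ is non-idle with probability
\[\bar w_a\eqdef\frac{w_a}{w_a+e^{-2}(1-w_a)}\le e^2w_a,\]
whatever the state. So the idle and non-idle rings form independent Poisson processes of rates $1-\bar w_a$ and $\bar w_a$. An idle ring sets $z_a=0$, and has to be simulated only while $z_a\ne0$. The non-idle rings of all sites are generated together, by binary search in a table of the partial sums of the $\bar w_a$. At such a ring we start (STEP 1) with a proposal from $\nu_a(\cdot\,|\,v\ne0)$. Every proposal is accepted with probability at least $e^{-4}$.

We store the non-zero $u_j$, the set $I$, and $t_i$ for $i\in I$. By (\ref{hj}), a simulated ring has expected cost $O(|I|+\log m)$ at a regressor and $O(\|u\|_0+\log m)$ at an observation. These rings occur at total rates at most $e^2k+\|u\|_0$ and $e^2B+|I|$ respectively. The cost per unit time is thus $O((k+\|u\|_0)(B+|I|))$. A site is non-zero only if its last ring was non-idle. At a given time these events are independent and have probabilities at most $\bar w_a$. Hence the expected cost per unit time is $O(kB)$. Finally $w_j=1$ when $\hat\theta_j\ne0$, so $\|\hat\theta\|_0\le k$, and the output is written within the same bound.\hfill$\square$

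\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}
Constants $C,c>0$ depend only on $M$ and may change from line to line. We take $R^2/\log(np)$ large enough. In particular $R$ is large, and factors polynomial in $n,p,R$ are absorbed in $e^{-cR^2}$. The clipped chain need not be reversible, and $\Pi$ need not be a marginal of its invariant distribution. We show that it forgets its starting point, and that it nearly preserves an extension of $\Pi$.

\step{(a) Derivatives of $f_i$}
By H\ref{H1} and $\rho^2\le n$, we have $|r_i^{(l)}(t)|\le C\rho^{2-l}/n$ for $|t|\le2\rho$ and $0\le l\le4$. The $l$-th derivative of $t\mapsto\rho\chi(t/\rho)$ is $O(\rho^{1-l})$, and $\rho^2/B=R^{-5}$. So $f_i$ is well defined, and the chain rule gives
\begin{equation}\label{f1}
\sup_t|f_i^{(l)}(t)|\le C\rho^{2-l}/B,\qquad0\le l\le4 .
\end{equation}
Differentiating (\ref{fly}) twice gives $Be^{f_i}(f_i''+f_i'^2)=ne^{r_i}(r_i''+r_i'^2)$ on $[-\rho,\rho]$. On this interval $nr_i''=-\gamma_i+O(\rho/\sqrt n)$, while $f_i$, $r_i$, $Bf_i'^2$ and $nr_i'^2$ are $O(R^{-5})$. Hence
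\begin{equation}\label{f2}
|Bf_i''(t)+\gamma_i|\le CR^{-5/2},\qquad|t|\le\rho .
\end{equation}

\step{(b) Tame distributions}
A ring at $a$ applies the kernel $U_a$ that redraws $z_a$ from $\phi_a(v|z)\nu_a(dv)$, where $\phi_a(\cdot|z)\propto e^{\chi(h_a(\cdot|z))}$ is a probability density that does not depend on $z_a$. We have $|\log\phi_a|\le\kappa_a$, with $\kappa_j\eqdef4$ for regressors and $\kappa_i\eqdef\sup|f_i|\le CR^{-5}$ for observations. The generator $\mathcal L=\sum_a(U_a-\Id)$ is a bounded operator on the bounded measurable functions on $\rset^p\times\{0,1\}^n$. We write $P_t=e^{t\mathcal L}$.

Call a distribution \emph{sequential} if, for some ordering of the sites, each $z_a$ has given the preceding coordinates a density with respect to $\nu_a$ with values in $[e^{-\kappa_a},e^{\kappa_a}]$. Call it \emph{tame} if it is a mixture of sequential distributions. The density bounds are preserved when a coordinate is integrated out. So if $\mu$ is sequential then so is $\mu U_a$, with $a$ moved to the last position. It follows that $P_t$ preserves tameness. Also, from any initial distribution, a sequence of updates that visits every site produces a sequential distribution, with the sites ordered by their last update. Hence for every $\mu$,
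\begin{equation}\label{tame}
\mu P_T\ \mbox{ is within total variation distance }me^{-T}\mbox{ of a tame distribution.}
\end{equation}

Call $z=(u,I)$ \emph{regular} if $\|u\|_\infty\le R$, $\|u\|_0\le k$, $|I|\le2B$, and
\begin{equation}\label{rip}
\Big|\frac1B\sum_{i\in I}\gamma_i\pscal{x_i}{v}^2-1\Big|\le10R^{-3}\quad\mbox{for all unit $v$ with }\|v\|_0\le2k .
\end{equation}
By Lemma \ref{lem:reg} below, every tame distribution gives mass at most $e^{-cR^2}$ to the irregular states.

\step{(c) Loss of memory}
A \emph{move} is a pair $\alpha=(a,v)$, with $v\in[-R,R]$ for a regressor and $v\in\{0,1\}$ for an observation. Let $\bar\nu$ be the measure on moves that equals $\nu_a$ on the moves of site $a$, and let $\mathcal H\eqdef L^2(\bar\nu)$. We view $\phi(z):(a,v)\mapsto\phi_a(v|z)$ as an element of $\mathcal H$. For a bounded function $F$ we define two more elements of $\mathcal H$,
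\[\nabla F(z):(a,v)\mapsto F(z^{a,v})-\int F(z^{a,v'})\nu_a(dv'),\qquad D_\alpha(z)\eqdef\phi(z^\alpha)-\phi(z).\]
Lemma \ref{lem:D} below shows that at every regular state, for all moves $\alpha$ and all $\psi\in\mathcal H$,
\begin{equation}\label{D}
\|D_\alpha(z)\|\le\frac1{10},\qquad\int\pscal{D_\alpha(z)}{\psi}^2\bar\nu(d\alpha)\le\frac{\|\psi\|^2}{100}.
\end{equation}

We first commute $\nabla$ and $\mathcal L$. Fix $\alpha=(a,v)$. The function $D_\alpha(z)$ vanishes on the moves of site $a$, and has $\nu_{a'}$-mean zero on those of any other site $a'$. Therefore
\begin{align*}
\mathcal LF(z^\alpha)={}&U_aF(z)-F(z^\alpha)+\pscal{D_\alpha(z)}{\nabla F(z^\alpha)}\\
&+\sum_{a'\ne a}\int\phi_{a'}(v'|z)\big[F((z^\alpha)^{a',v'})-F(z^\alpha)\big]\nu_{a'}(dv').
\end{align*}
Subtracting the $\nu_a$-mean in $v$, we obtain
\[\nabla\mathcal LF=\mathcal L\nabla F-\nabla F+\mathcal P\mathcal R,\qquad\mathcal R(z)(\alpha)\eqdef\pscal{D_\alpha(z)}{\nabla F(z^\alpha)}.\]
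Here $\mathcal L$ acts on each component of $\nabla F$, and $\mathcal P$ is the orthogonal projection of $\mathcal H$ that subtracts the mean at each site.

Now let $0\le F\le1$, $F_t\eqdef P_tF$, $G_t(z)\eqdef\|\nabla F_t(z)\|^2$, and
\[V_t(z)^2\eqdef\int\|\nabla F_t(z^\alpha)-\nabla F_t(z)\|^2\bar\nu(d\alpha).\]
Expanding the square and using $\phi_a\ge e^{-4}$, we get $\mathcal LG_t\ge2\pscal{\nabla F_t}{\mathcal L\nabla F_t}+e^{-4}V_t^2$. With $\mathcal R_t$ defined from $F_t$, this gives
\[(\partial_t-\mathcal L)G_t\le-2G_t+2\sqrt{G_t}\,\|\mathcal R_t\|-e^{-4}V_t^2 .\]
At a regular state, write $\nabla F_t(z^\alpha)$ as $\nabla F_t(z)$ plus the increment. Then (\ref{D}) gives $\|\mathcal R_t\|\le(\sqrt{G_t}+V_t)/10$. After maximizing over $V_t$, the right-hand side is at most $(-2+\frac15+\frac{e^4}{100})G_t\le-G_t$. At any state we have $G_t\le m$ and $\|\mathcal R_t\|\le e^4m^{3/2}$, so the right-hand side is at most $-G_t+Cm^2$.

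Set $T=R^2$ and let $\mu$ be tame. Since $\mu P_{T-t}$ is tame,
\[\frac d{dt}\,\mu P_{T-t}G_t\le-\mu P_{T-t}G_t+Cm^2e^{-cR^2},\]
and therefore $\mu G_T\le e^{-cR^2}$.

Let $\mu$ be sequential, say in the order $1,\dots,m$. Let $\mu_a$ be the product of its marginal on the first $a$ sites with $\nu_{a+1},\dots,\nu_m$. Each $\mu_a$ is sequential, $\mu_0=\nu$ and $\mu_m=\mu$. If $\psi_a\le e^4$ is the conditional density of $z_a$ under $\mu$, then
\[|\mu_aF_T-\mu_{a-1}F_T|=\Big|\iint\psi_a(v|z_{<a})\nabla F_T(z)(a,v)\,\nu_a(dv)\mu_{a-1}(dz)\Big|\le e^4\sqrt{\mu_{a-1}G_T}.\]
Summing over $a$ and taking mixtures, we find $\|\mu P_T-\nu P_T\|_\tv\le e^{-cR^2}$ for every tame $\mu$. With (\ref{tame}), we conclude that for arbitrary distributions $\mu,\mu'$,
\begin{equation}\label{forget}
\|\mu P_{2T}-\mu'P_{2T}\|_\tv\le e^{-cR^2}.
\end{equation}

\step{(d) Near invariance of the posterior}
Let $\bar\Pi$ be the distribution of $(u,I)$ when $\hat\theta+u\sim\Pi$ and, given $u$, the observations belong to $I$ independently with probabilities
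\[b_i\eqdef\frac{be^{f_i(t_i)}}{1-b+be^{f_i(t_i)}}.\]
Since $|f_i|\le1$, we have $\bar\Pi U_i=\bar\Pi$ for every observation $i$.

Fix a regressor $j$, and $u$ such that $\hat\theta+u\in\cB$. Differentiating (\ref{fly}) gives $b_if_i'(t_i)=r_i'(t_i)$. So $Y_j\eqdef\sum_{i\in I}x_{ij}f_i'(t_i)$ has conditional mean $\partial_j\ell(\hat\theta+u)-g_j$. By H\ref{H1} and H\ref{H2}, $|x_{ij}|\le R$ and $\|X_j\|^2\le2Mn$. By (\ref{f1}), the terms of $Y_j$ are bounded by $CR\rho/B$, and its conditional variance by $C\rho^2/B$. We apply Bernstein's inequality and Lemma \ref{lem:reg}. With conditional probability at least $1-e^{-cR^2}$, (\ref{rip}) holds and $Y_j$ is within $R\rho/\sqrt B=R^{-3/2}$ of its mean. Let $\mathcal E_j$ be the set of states with $\hat\theta+u\in\cB$ and these two properties.

Let $z\in\mathcal E_j$ and $|v|\le R$. Then $|t_i+x_{ij}(v-u_j)|\le\rho/2+2R^2\le\rho$ for all $i\le n$. By (\ref{hj}), (\ref{f2}) and (\ref{rip}), $|h_j''(v|z)|\le CR^{-5/2}$. Also $|h_j'(u_j|z)|=|u_j+Y_j|\le1/(2R)+R^{-3/2}$, by the definition of $\cB$. Hence $|h_j'(\cdot|z)|\le1/R$, and so $|h_j(\cdot|z)|\le1$, on $[-R,R]$.

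Thus for $z\in\mathcal E_j$ no clipping occurs. By (\ref{fly}), $\phi_j(\cdot|z)\nu_j$ is then the conditional distribution of $u_j$ given the other sites under $\bar\Pi$, further conditioned on $|u_j|\le R$. It follows that
\[\|\bar\Pi U_j-\bar\Pi\|_\tv\le\bar\Pi(\mathcal E_j^c)+\bar\Pi(|u_j|>R)\le2\Pi(\cB^c)+e^{-cR^2}.\]

\step{(e) Conclusion}
We have $\bar\Pi P_{2T}-\bar\Pi=\int_0^{2T}\sum_j(\bar\Pi U_j-\bar\Pi)P_t\,dt$. Hence $\|\bar\Pi P_{2T}-\bar\Pi\|_\tv\le4pR^2\Pi(\cB^c)+e^{-cR^2}$. Apply (\ref{forget}) to $\bar\Pi$ and to the initial state of Algorithm \ref{algo}, and take $u$-marginals.\hfill$\square$

\subsection{Technical lemmas}
The assumptions of Theorem \ref{thm:gen} remain in force.

\begin{lemma}\label{lem:reg}
Under any tame distribution, the state is regular with probability at least $1-e^{-cR^2}$. The same bound holds for the event (\ref{rip}) when the observations belong to $I$ independently, with probabilities in $[be^{-\kappa_i},be^{\kappa_i}]$.
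\end{lemma}
\begin{proof}
It is enough to treat a sequential distribution; the second claim is a special case. Generate the indicators of $\{z_a\ne0\}$ in order, from independent uniform variables. This gives $\supp u\subseteq S_+$ and $I_-\subseteq I\subseteq I_+$. Here $S_+$ contains each $j$ independently with probability $\min(1,e^4w_j)$, and $I_\pm$ contains each $i$ independently with probability $be^{\pm\kappa_i}$. By H\ref{H3}, $\PE e^{|S_+|}\le\exp((e-1)e^4k/200)\le e^{k/2}$, so $\PP(|S_+|>k)\le e^{-k/2}$. By Chernoff's bound, $\PP(|I_+|>2B)\le e^{-cB}$.

Fix a unit vector $v$ with $\|v\|_0\le2k$. By H\ref{H2}-(1), the set of $i$ with $\pscal{x_i}v^2>R^2$ has fewer than $2k$ elements, and the sum of $\pscal{x_i}v^2$ over this set is at most $2kR^2$. So replacing $\gamma_i\pscal{x_i}v^2$ by $\psi_i\eqdef\gamma_i\min(\pscal{x_i}v^2,R^2)$ changes any sum over observations by at most $2MkR^2=2MBR^{-12}$. By H\ref{H2}-(2), the sums $\sum_{i\in I_\pm}\psi_i$ have means within $2R^{-3}B$ of $B$, and variances at most $CR^2B$. By Bernstein's inequality, they deviate from their means by more than $R^{-3}B$ with probability at most $e^{-ckR^6}$. Outside that event, the left-hand side of (\ref{rip}) is at most $4R^{-3}$ for this $v$.

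We take a union bound over $1/4$-nets of the unit spheres of all supports. These contain at most $(9p)^{2k}\le e^{kR^2}$ points in total. Passing from the nets to the spheres loses a factor $2$.
\end{proof}

For moves $\alpha,\beta$ at different sites let
\[K(\alpha,\beta)\eqdef H((z^\alpha)^\beta)-H(z^\alpha)-H(z^\beta)+H(z),\]
and let $K=0$ for two moves at the same site. Let $\bar\nu_+$ be the measure that equals $\nu_a+\delta_0$ on the moves of site $a$. For a kernel $N$ on moves, let $[N]$ be the largest of three numbers: its operator norm on $L^2(\bar\nu_+)$, $\sup_\alpha\|N(\alpha,\cdot)\|_{L^2(\bar\nu_+)}$, and $\sup_\beta\|N(\cdot,\beta)\|_{L^2(\bar\nu_+)}$.

\begin{lemma}\label{lem:K}
At every regular state, $[K]\le CR^{-1/2}$.
\end{lemma}
\begin{proof}
The kernel $K$ vanishes when one of the moves leaves $z$ unchanged, so we discard such moves. The remaining moves at site $a$ have $\bar\nu_+$-mass $\omega_a\le2$, with $\omega_a=w_a$ if $z_a=0$. Thus $\sum_j\omega_j\le3k$ and $\sum_i\omega_i\le5B$.

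If $0\le\omega_a\le2$ and $\sum_a\omega_a\le5d$, then for every vector $e$, by separating its $d$ largest components,
\begin{equation}\label{top}
\sum_a\omega_ae_a^2\le7\max_{|S|\le d}\|e_S\|^2 .
\end{equation}
Consider a kernel $e(\alpha)N_{aa'}e'(\beta)$, where $a,a'$ are the sites of $\alpha,\beta$, and range over groups of total mass at most $5d$ and $5d'$. Applying (\ref{top}) once on each side shows that
\begin{equation}\label{sub}
[eNe']\le C\sup|e|\,\sup|e'|\max_{|S|\le d,\,|S'|\le d'}\|N_{S,S'}\| .
\end{equation}
For a regressor move $\alpha=(j,v)$ write $\Delta_\alpha\eqdef v-u_j$ and $\alpha_i\eqdef x_{ij}\Delta_\alpha$. Then $|\Delta_\alpha|\le2R$ and $|\alpha_i|\le2R^2$. By (\ref{rip}), $\|X_{I,S}\|^2\le CB$ for $|S|\le2k$. In particular $\sum_{i\in I}\alpha_i^2\le CR^2B$.

\smallskip\noindent\emph{Two observations.} Here $K=0$.

\smallskip\noindent\emph{An observation $i$ and a regressor move $\beta=(j,v)$.} By (\ref{f1}),
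\[K=\pm\big(f_i(t_i+\beta_i)-f_i(t_i)\big)=\pm f_i'(t_i)x_{ij}\Delta_\beta+O(R^4/B),\]
where the sign depends only on $z_i$. By (\ref{sub}) and H\ref{H2}-(1), the first term contributes at most $C(\rho/B)\cdot R\cdot R\sqrt B=CR^{-1/2}$ to $[K]$. The second contributes at most $C\sqrt{kB}\,R^4/B=CR^{-3}$.

\smallskip\noindent\emph{Moves $\alpha,\beta$ at regressors $j\ne j'$.} Here $K=\sum_{i\in I}\int_0^{\alpha_i}\!\int_0^{\beta_i}f_i''(t_i+x+x')\,dx'dx$. The integrand equals $f_i''(t_i+x)+f_i''(t_i+x')-f_i''(t_i)+O(|xx'|/(B\rho^2))$. Therefore
\begin{equation}\label{Kcc}
K=\Delta_\alpha Q_{jj'}\Delta_\beta+\sum_{i\in I}e_i(\alpha)\beta_i+\sum_{i\in I}e_i(\beta)\alpha_i+O\Big(\frac{R^6}{\rho^2}\Big),
\end{equation}
where $Q\eqdef\sum_{i\in I}f_i''(t_i)x_ix_i'$ and $e_i(\alpha)\eqdef f_i'(t_i+\alpha_i)-f_i'(t_i)-\alpha_if_i''(t_i)$.

The last term of (\ref{Kcc}) contributes at most $CkR^6/\rho^2=CR^{-3}$.

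By (\ref{f1}), $|e_i(\alpha)|\le C\alpha_i^2/(B\rho)$, so $e(\alpha)\in\rset^I$ has norm at most $CR^3/(\rho\sqrt B)$. Hence the second term of (\ref{Kcc}) is bounded by $CR^4/\rho$. By (\ref{top}) and $\|X_{I,S}\|^2\le CB$, its $L^2$ norm in $\beta$ is also at most $CR\sqrt B\|e(\alpha)\|\le CR^4/\rho$. Its $L^2$ norm in $\alpha$ and its Hilbert--Schmidt norm are then at most $C\sqrt kR^4/\rho=CR^{-1/2}$. These bounds survive the restriction to $j\ne j'$. The third term is the transpose of the second.

For the first term, let $I'\eqdef\{i\in I:|t_i|>\rho\}$. We have $|I'|\le CB\|u\|^2/\rho^2\le CBR^{-7}$. By H\ref{H2}-(1), $\|X_{I',S}\|^2\le CBR^{-5}$ for $|S|\le2k$. Using (\ref{rip}), (\ref{f2}) on $I\setminus I'$, and (\ref{f1}) on $I'$, we get $\|(Q+\Id)_{S,S}\|\le CR^{-5/2}$ for $|S|\le2k$. Removing the diagonal at most doubles this norm. By (\ref{sub}), the first term contributes at most $CR^2R^{-5/2}$.
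\end{proof}

\begin{lemma}\label{lem:D}
The bounds (\ref{D}) hold at every regular state.
\end{lemma}
\begin{proof}
Put
\[d_\alpha(a,v)\eqdef h_a(v|z^\alpha)-h_a(v|z)=K(\alpha,(a,v))-K(\alpha,(a,0)).\]
The map that sends $\psi$ to $(a,v)\mapsto\psi(a,v)-\psi(a,0)$ has norm at most $2$ from $L^2(\bar\nu_+)$ to $\mathcal H$. So $\|d_\alpha\|\le2[K]$, and the kernel $(\alpha,\beta)\mapsto d_\alpha(\beta)$ has operator norm at most $2[K]$ on $\mathcal H$. Also $\int d_\alpha(\beta)^2\bar\nu(d\alpha)\le4[K]^2$ for every $\beta$.

For $x\in[0,1]$ let $\phi_a^x\propto\exp\chi\big(h_a(\cdot|z)+x\,d_\alpha(a,\cdot)\big)$, normalized with respect to $\nu_a$. Since $\chi,\chi',\chi''$ are bounded,
\begin{align*}
|\partial_x\phi_a^x(v)|&\le C\big(|d_\alpha(a,v)|+\nu_a|d_\alpha(a,\cdot)|\big),\\
|\partial_x^2\phi_a^x(v)|&\le C\big(d_\alpha(a,v)^2+\nu_a(d_\alpha(a,\cdot)^2)\big).
\end{align*}
The first inequality gives $\|D_\alpha\|\le C[K]$. Taylor's formula at $x=0$ gives $D_\alpha=\mathcal Jd_\alpha+\varrho_\alpha$, where $\mathcal J$ is a linear operator on $\mathcal H$ that does not depend on $\alpha$ and has norm at most $C$. By the second inequality,
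\[\sup_\alpha\int|\varrho_\alpha(\beta)|\bar\nu(d\beta)+\sup_\beta\int|\varrho_\alpha(\beta)|\bar\nu(d\alpha)\le C[K]^2 .\]
By Schur's test, the kernel $\varrho$ has operator norm at most $C[K]^2$. So the kernel $(\alpha,\beta)\mapsto D_\alpha(\beta)$ has operator norm at most $C([K]+[K]^2)$. We conclude with Lemma \ref{lem:K}, since $R$ is large.
\end{proof}

\section{Proof of Theorem \ref{thm:lin}}\label{app:lin}
Here $C,c$ are absolute constants that do not depend on $C_0$, and $C_0$ is taken large at the end. We use $\sqrt L\le R/C_0$ repeatedly. We choose $C_1$ so that $n\ge2B=2sR^{16}$. Write $W\eqdef A'A-\Id$, $\zeta\eqdef A'\xi$ and $S_\star\eqdef\supp\theta_\star$. Note that $\nabla\ell(\hat\theta+u)-g+u=-Wu$.

\step{(a) The design}
The singular values of a $d_1\times d_2$ standard Gaussian matrix, $d_1\ge d_2$, all lie within $\sqrt{d_2}+x$ of $\sqrt{d_1}$ with probability at least $1-2e^{-x^2/2}$ (\cite{DS01}, Theorem II.13). For H\ref{H2}-(1), apply this with $x=(R-2)\sqrt d$ to the at most $(4np)^d$ pairs with $\max(|I|,|S|)=d$. For H\ref{H2}-(2), apply it with $x=2R\sqrt k$ to at most $p^{2k}$ sets of columns. Together with Gaussian tail bounds, this shows that the event
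\[\Omega\eqdef\big\{\mbox{H\ref{H2} holds},\ \ \|\xi\|\le\sqrt n+R,\ \ \|\zeta\|_\infty\le R/20\big\}\]
has probability at least $1-e^{-cR^2}$.

\step{(b) The center}
With $v^t\eqdef\theta^t-\theta_\star$, the recursion (\ref{ista}) reads
\[v^{t+1}=\mathsf S_{\lambda_t}(\theta_\star+\zeta-Wv^t)-\theta_\star,\qquad v^0=-\theta_\star .\]
For each $j$, define $v^{t,j}$ by the same formulas on the coordinates in $S_\star\setminus\{j\}$, and set its other coordinates to zero. This sequence is independent of $A_j$. So outside an event of probability $e^{-cR^2}$,
\[|(Wv^{t,j})_j|=|\pscal{A_j}{Av^{t,j}}|\le R\|Av^{t,j}\|/\sqrt n\qquad\mbox{for all $j$ and all }t\le t_0 .\]
Assume this and $\Omega$. We show by induction that
\begin{equation}\label{ind}
\supp v^t\subseteq S_\star,\qquad\|v^t\|_\infty\le4\lambda_t,\qquad\max_j\|v^t-v^{t,j}\|\le5\lambda_t .
\end{equation}
This holds for $t=0$ by (\ref{L}). If it holds at $t$, then $\|Av^{t,j}\|\le18\sqrt s\lambda_t$, and H\ref{H2}-(2) on $S_\star\cup\{j\}$ gives
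\[|(Wv^t)_j|\le18R\sqrt{s/n}\,\lambda_t+5R^{-3}\lambda_t\le6R^{-3}\lambda_t .\]
Hence $\|\zeta-Wv^t\|_\infty\le\lambda_t$. It follows that $\supp v^{t+1}\subseteq S_\star$ and $\|v^{t+1}\|_\infty\le2\lambda_t\le4\lambda_{t+1}$. Since $\mathsf S_\lambda$ is $1$-Lipschitz, $\|v^{t+1}-v^{t+1,j}\|\le|v_j^{t+1}|+5R^{-3}\lambda_t\le5\lambda_{t+1}$. This proves (\ref{ind}).

As $\lambda_{t_0}\le R/10+\sqrt L\le R/8$, the vector $\hat v\eqdef\hat\theta-\theta_\star$ satisfies
\begin{equation}\label{center}
\supp\hat v\subseteq S_\star,\qquad\|\hat v\|_\infty\le R/2,\qquad\|W\hat v\|_\infty\le R^{-2}.
\end{equation}

\step{(c) The screening weights}
For $j\notin S_\star$ the vectors $v^{t_0,j}$ are all equal to one vector $v^\circ$, which is a function of $\xi$ and of the columns in $S_\star$. Let $r^\circ\eqdef\xi-Av^\circ$. On the event of Paragraph (b) we have $\hat v=v^\circ$ and $\|r^\circ\|\le\sqrt n+R+\sqrt sR$, so that
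\begin{equation}\label{res}
\|r^\circ\|^2\le n(1+R^{-2}).
\end{equation}
On the same event, for $j\notin S_\star$,
\[w_j\le w_j^\circ\eqdef\min\Big(1,\ q\int_{-R}^Re^{v\pscal{A_j}{r^\circ}-v^2/2}\,\mathbf N(0,\tau^2)(dv)\Big).\]
Condition on $\xi$ and on the columns in $S_\star$, and suppose that (\ref{res}) holds. The $w_j^\circ$ are then independent, with $\PE w_j^\circ\le qe^{1/2}\le2q$. Using $e^x\le1+2x$ on $[0,1]$, we get $\PE\exp(\sum_{j\notin S_\star}w_j^\circ)\le e^{4s}$. So this sum exceeds $k/400$ with probability at most $e^{4s-sR^2/400}\le e^{-cR^2}$. Since $|S_\star|\le k/400$, H\ref{H3} holds with probability at least $1-e^{-cR^2}$.

\step{(d) Posterior contraction}
From now on $v\eqdef\theta-\theta_\star$. For every $j$,
\begin{equation}\label{ball}
\pi_1\big(|\theta_j-\theta_{\star j}|\le2\sqrt L\big)\ge e^{-CL}.
\end{equation}
Indeed, by (\ref{L}), this interval contains the atom if $\tau\le1$. If $\tau>1$, the density of the continuous part of $\pi_1$ is at least $(q/2)(2\pi\tau^2)^{-1/2}e^{-9L/2}$ within distance $1$ of $\theta_{\star j}$.

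We have $\Pi(d\theta)\propto\Lambda(v)\pi(d\theta)$, where $\Lambda(v)\eqdef\exp(\pscal\zeta v-\|Av\|^2/2)$. Restrict the integral to the $\theta$ that are supported in $S_\star$ and satisfy $\|v\|_\infty\le2\sqrt L$. On $\Omega$ this gives
\[\int\Lambda\,d\pi\ge(1+q)^{-p}e^{-CsL}e^{-sR\sqrt L/10-4sL}\ge e^{-Ck/C_0}.\]
Since $\sigma_0\le1$, we have $\PE\Lambda(v)\le1$, and so $\PE\int_{\|\theta\|_0>k}\Lambda\,d\pi\le\pi(\|\theta\|_0>k)\le e^{2s-k}$. If $\|\theta\|_0\le k$ and $\|v\|>R\sqrt k$, then on $\Omega$,
\[\Lambda(v)\le\exp\Big(\frac R{20}\sqrt{2k}\|v\|-\frac{\|v\|^2}4\Big)\le e^{-kR^2/8}.\]
Together these bounds yield
\begin{equation}\label{contr}
\PE\,\Pi\big(\|v\|_0>2k\ \mbox{ or }\ \|v\|>R\sqrt k\big)\le e^{-cR^2}.
\end{equation}

\step{(e) Leaving out one regressor}
Fix $j$, and let the subscript $-j$ denote the deletion of coordinate or column $j$. Let $\Pi^j$ be the distribution of $v_{-j}$ that is proportional to $\exp(-\|\xi-A_{-j}v_{-j}\|^2/2)$ times the prior. It does not depend on $A_j$. It is the posterior of a model of the same form, so the proof of (\ref{contr}) applies to it. Since $2kR^2\le nR^{-6}$, the set $\mathcal V\eqdef\{\|A_{-j}v_{-j}\|^2\le nR^{-6}\}$ satisfies
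\[\PE\,\Pi(\mathcal V^c)+\PE\,\Pi^j(\mathcal V^c)\le e^{-cR^2}.\]
Put $Y\eqdef\pscal{A_j}{A_{-j}v_{-j}}$. For fixed $(A_{-j},\xi)$ and $v_{-j}\in\mathcal V$, it is a centered Gaussian function of $A_j$, with variance at most $R^{-6}$. For a normalizing constant $Z_j$,
\[\Pi(dv)=Z_j^{-1}\,\Gamma\;\pi_1(\theta_{\star j}+dv_j)\,\Pi^j(dv_{-j}),\qquad\Gamma\eqdef e^{v_j(\zeta_j-Y)-v_j^2\|A_j\|^2/2}.\]

We have $\PE\,\Pi^j(|Y|>R^{-2})\le e^{-cR^2}$. So outside an event of probability $e^{-cR^2}$, $\Omega$ holds and $\Pi^j(|Y|\le R^{-2})\ge1/2$. In that case (\ref{ball}) gives
\[Z_j\ge\tfrac12e^{-CL-2R\sqrt L-4L}\ge e^{-CR^2/C_0}.\]
On the other hand, on $\Omega$ we have $\Gamma\le\exp(R^2/100+4Y^2-v_j^2/8)$. Let $\mathcal F\eqdef\{|v_j|>R/2\mbox{ or }|Y|>R^{-2}\}$. Integrating first over $A_j$, we find
\[\PE\Big[\mathbf 1_\Omega\int_{\mathcal F\cap\mathcal V}\Gamma\,d\pi_1\,d\Pi^j\Big]\le2e^{R^2/100}\big(e^{-R^2/32}+e^{-R^2/4}\big)\le4e^{-R^2/50}.\]
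For $C_0$ large, the last two displays give $\PE\,\Pi(\mathcal F)\le e^{-cR^2}$. Since $(Wv)_j=Y+(\|A_j\|^2-1)v_j$, a union bound over $j$ shows that
\begin{equation}\label{sup}
\PE\,\Pi\big(\|v\|_\infty>R/2\ \mbox{ or }\ \|Wv\|_\infty>2R^{-2}\big)\le e^{-cR^2}.
\end{equation}

\step{(f) Conclusion}
Draw the data, then $\theta\sim\Pi$, and let $u=\theta-\hat\theta=v-\hat v$. By (\ref{center}), (\ref{contr}) and (\ref{sup}), with probability at least $1-e^{-cR^2}$,
\[\|u\|_\infty\le R,\qquad\|Wu\|_\infty\le3R^{-2}\le\frac1{2R},\qquad\|Au\|\le3R\sqrt k .\]
For any orthogonal matrix $O$, the pair $(OX,O\xi)$ has the same distribution as $(X,\xi)$, and leads to the same $\hat\theta$ and $\Pi$. So the distribution of $Xu$ is rotation invariant. Hence $\|Xu\|_\infty\le R\|Au\|$ with probability at least $1-2ne^{-R^2/2}$. As $3R^2\sqrt k\le\rho/2$, we obtain $\PE\,\Pi(\cB^c)\le e^{-cR^2}$.

By Markov's inequality and Paragraphs (a) and (c), with probability at least $1-e^{-cR^2}$, H\ref{H2} and H\ref{H3} hold and $\Pi(\cB^c)\le e^{-cR^2}$. Theorem \ref{thm:gen} then gives $\|\tilde\Pi-\Pi\|_\tv\le e^{-cR^2}$. For $C_0$ large, $e^{-cR^2}\le\epsilon$. By Proposition \ref{prop:cost}, a run costs $O(s^2R^{20})=O(s^2L^{10})$. The preparation evaluates $\nabla\ell$ at $t_0+1$ points.\hfill$\square$

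\section{Proof of Theorem \ref{thm:low}}\label{app:low}
Here $y=0$, so $\Pi(d\theta)=Z(X)^{-1}e^{-\|X\theta\|^2/(2n)}\pi(d\theta)$. We show that for a posterior draw, the ratio $\|X\theta\|^2/\|\theta\|^2$ is smaller than a $\chi_n^2$ variable by an amount of order $s$. We then show that one query in the sampling phase can lower this ratio by at most $O(\log s/s)$ on average. Let
\[\mathsf w\eqdef5\max(s,\sqrt n),\qquad\varphi(x)\eqdef\min\Big(1,\max\Big(0,\frac12+\frac{n-x}{\mathsf w}\Big)\Big),\]
and $\mathsf E\eqdef\{\theta:\|\theta\|^2\ge s/12,\ \|\theta\|_\infty^2\le4\log s\}$. The test function is
\[\Psi(X,\theta)\eqdef\mathbf 1_{\mathsf E}(\theta)\Big[\varphi\Big(\frac{\|X\theta\|^2}{\|\theta\|^2}\Big)-\PE\varphi(\chi_n^2)\Big].\]
Its values lie in an interval of length one that contains $0$. Write $\epsilon\eqdef\PE\|\tilde\Pi-\Pi\|_\tv$.

\step{(a) The normalizing constant is nearly deterministic}
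Under $\Pi$, the support $S$ has probability proportional to $q^{|S|}\det(\Id+A_SA_S')^{-1/2}$, where $A_S$ consists of the columns in $S$. Given $S$, $\theta_S\sim\mathbf N(0,(\Id+A_S'A_S)^{-1})$. The determinant increases with $S$, so $\Pi(j\in S)\le q$. Therefore, for every $X$,
\begin{equation}\label{mom}
\Sigma\eqdef\int\theta\theta'\,d\Pi\preceq q\,\Id,\qquad\int\|A\theta\|^2d\Pi\le\int|S|\,d\Pi\le s .
\end{equation}
The gradient of $\log Z$ with respect to $X$ is $-X\Sigma/n$. Its squared Frobenius norm is at most $q\operatorname{tr}(X\Sigma X')/n^2\le qs/n$. With $\kappa\eqdef s/\sqrt{np}\le1/2$, the Gaussian Poincar\'e inequality gives $\operatorname{Var}Z\le\kappa^2\PE Z^2$, and so $\PE|Z/\PE Z-1|\le2\kappa$.

Let $\PP_0$ be the joint distribution of $(X,\theta)$ obtained by replacing $Z(X)$ by $\PE Z$ in the formula for $\Pi$. It is within total variation distance $\kappa$ of the joint distribution of $X$ and a posterior draw. It is thus within $\kappa+\epsilon$ of the joint distribution of $X$ and the output of the sampler.

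\step{(b) The test function under $\PP_0$}
Under $\PP_0$ and given $\theta\ne0$, the ratio $\|X\theta\|^2/\|\theta\|^2$ is distributed as $\chi_n^2/(1+\|\theta\|^2/n)$. The event $|\chi_n^2-n|\le2\sqrt n$ has probability at least $1/2$. On this event, dividing $\chi_n^2$ by $1+s/(12n)$ lowers it by an amount between $s/26$ and $s/6$, and both values lie in the interval where $\varphi$ has slope $-1/\mathsf w$. Since $\varphi$ is non-increasing, $\PE_0[\Psi\,|\,\theta]\ge s/(52\mathsf w)$ for $\theta\in\mathsf E$.

The $\theta$-marginal of $\PP_0$ is proportional to $\PE[e^{-V\|\theta\|^2/2}]\,\pi(d\theta)$, where $V=\chi_n^2/n$. It is a mixture over $V$ of distributions with independent coordinates. Given $V$, each coordinate is non-zero with odds $q/\sqrt{1+V}$, and is then $\mathbf N(0,1/(1+V))$. The mixing distribution is that of $V$ tilted by a decreasing function, so it gives mass at least $1/2$ to $\{V\le2\}$. Given such a $V$, and since $q\le1/C$, the variable $\|\theta\|^2$ has mean at least $s/6$ and variance at most $3s$. Also $\|\theta\|_\infty^2>4\log s$ with probability at most $2/s$. By Chebyshev's inequality, $\PP_0(\mathsf E)\ge1/4$ for $s\ge C$. Hence the output $\theta$ of the sampler satisfies
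\begin{equation}\label{lo}
\PE\Psi(X,\theta)\ge\frac s{208\,\mathsf w}-\kappa-\epsilon .
\end{equation}

\step{(c) The test function under the sampler}
Let $n_j^0$ and $n_j^1$ be the numbers of queries to column $j$ in the two phases. Condition on the whole record of the sampler, including its random choices. This fixes $\theta$. Each query conditions one column on one linear constraint. So, by induction on the queries, the columns are conditionally independent and Gaussian, and the covariance of $X_j$ is an orthogonal projection $\mathsf P_j$ of rank at least $n-n_j^0-n_j^1$.

Thus for $\theta\ne0$, the vector $X\theta/\|\theta\|$ is conditionally Gaussian with covariance $\mathsf C\eqdef\sum_j\theta_j^2\mathsf P_j/\|\theta\|^2\preceq\Id$. By Anderson's inequality \cite{A55}, shifting a centered Gaussian vector cannot increase the probability of a centered ball. Since $\varphi$ is non-increasing and $1/\mathsf w$-Lipschitz, with $G\sim\mathbf N(0,\Id)$ independent of everything else, we get
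\[\PE\Big[\varphi\Big(\frac{\|X\theta\|^2}{\|\theta\|^2}\Big)\,\Big|\,\mbox{record}\Big]\le\PE_G\,\varphi(G'\mathsf CG)\le\PE\varphi(\chi_n^2)+\frac{\operatorname{tr}(\Id-\mathsf C)}{\mathsf w}.\]
For $\theta\in\mathsf E$ we have $\operatorname{tr}(\Id-\mathsf C)\le\frac{12}s\big(\sum_j\theta_j^2n_j^0+4N_1\log s\big)$. As $\Psi\le1$, it follows that
\[\PE\Psi(X,\theta)\le\PE\min\Big(1,\frac{12}{s\mathsf w}\sum_j\theta_j^2n_j^0\Big)+\frac{48\log s}{s\mathsf w}\,\PE N_1 .\]
In the first term, condition on $X$ and on the record of the preparation, and replace $\tilde\Pi$ by $\Pi$. By (\ref{mom}), that term is at most $\epsilon+12\,\PE N_0/(p\mathsf w)$.

\step{(d) Conclusion}
Combining this with (\ref{lo}) gives
\[\frac s{208}\le2\mathsf w\epsilon+\mathsf w\kappa+\frac{12\,\PE N_0}p+\frac{48\log s}s\,\PE N_1 .\]
By assumption $\mathsf w\epsilon\le5cs$ and $\PE N_0/p\le cs$. Since $s\le n$, we have $\mathsf w\kappa\le5s\sqrt{s/p}\le5s/\sqrt C$. For $c$ small and $C$ large, the first three terms add up to at most $s/416$, and the result follows.\hfill$\square$

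\begin{thebibliography}{99}
\bibitem{AJKPV24} N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. \emph{SODA}, 2024.
\bibitem{A55} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 1955.
\bibitem{AW21} Y. Atchad\'e and L. Wang. A fast asynchronous MCMC sampler for sparse Bayesian inference. arXiv:2108.06446, 2021.
\bibitem{BE85} D. Bakry and M. \'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.
\bibitem{BFR19} J. Bierkens, P. Fearnhead and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.} 47, 2019.
\bibitem{BCDP06} A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232, 2006.
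\bibitem{CCDR26} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem{CCZ26} Z. Chen, Z. Chen and X. Zhang. Discrete isoperimetric inequalities via curvature. arXiv:2609.24687, 2026.
\bibitem{CLTZ26} Z. Chen, J. Li, K. Tian and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.
\bibitem{CFS20} A. Chevallier, P. Fearnhead and M. Sutton. Reversible jump PDMP samplers for variable selection. arXiv:2010.11771, 2020.
\bibitem{CVBDD19} R. Cornish, P. Vanetti, A. Bouchard-C\^ot\'e, G. Deligiannidis and A. Doucet. Scalable Metropolis--Hastings for exact Bayesian inference with large datasets. \emph{ICML}, 2019.
\bibitem{DS01} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol. I, 2001.
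\bibitem{EKZ22} R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182, 2022.
\bibitem{FL08} J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70, 2008.
\bibitem{GM97} E. George and R. McCulloch. Approaches for Bayesian variable selection. \emph{Statist. Sinica} 7, 1997.
\bibitem{GJMPPS26} A. G\"obel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545, 2026.
\bibitem{GLS21} J. Griffin, K. {\L}atuszy\'nski and M. Steel. In search of lost mixing time: adaptive Markov chain Monte Carlo schemes for Bayesian variable selection with very large $p$. \emph{Biometrika} 108, 2021.
\bibitem{JPS20} J. Johndrow, N. Pillai and A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514, 2020.
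\bibitem{KSTZ25} S. Kumar, P. Sarkar, K. Tian and Y. Zhu. Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798, 2025.
\bibitem{KSTZ26} S. Kumar, P. Sarkar, K. Tian and Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873, 2026.
\bibitem{LS79} P. Lewis and G. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. \emph{Naval Res. Logist. Quart.} 26, 1979.
\bibitem{MWCC20} C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. \emph{Found. Comput. Math.} 20, 2020.
\bibitem{MA14} D. Maclaurin and R. Adams. Firefly Monte Carlo: exact MCMC with subsets of data. \emph{UAI}, 2014.
\bibitem{MB88} T. Mitchell and J. Beauchamp. Bayesian variable selection in linear regression. \emph{J. Amer. Statist. Assoc.} 83, 1988.
\bibitem{MD19} M. Mukhopadhyay and D. Dunson. Targeted random projection for prediction from high-dimensional features. arXiv:1909.05117, 2019.
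\bibitem{PNS24} E. Prado, C. Nemeth and C. Sherlock. Metropolis--Hastings with scalable subsampling. arXiv:2407.19602, 2024.
\bibitem{SSYL20} Q. Song, Y. Sun, M. Ye and F. Liang. Extended stochastic gradient MCMC for large-scale Bayesian variable selection. arXiv:2002.02919, 2020.
\bibitem{W26} S. Wang. Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.
\bibitem{YWJ16} Y. Yang, M. Wainwright and M. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44, 2016.
\bibitem{ZD19} R. Zhang and C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. \emph{NeurIPS}, 2019.
\end{thebibliography}

\end{document}
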